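# The Cost of Exact Spin Symmetry in Universal Neural Wavefunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural wavefunctions are among the most accurate tools for many-electron problems, and their targets are eigenfunctions of the total spin. Existing ways of imposing this $SU(2)$ symmetry on a general Hamiltonian give up exactness, universality or polynomial cost. We determine when all three can be had, measuring cost by the number of outputs of an unconstrained network that one amplitude uses. In the usual basis of up and down spins, they cannot. For $N$ electrons in a singlet, the optimal cost is $(1+o(1))\,2^{N/2}/(N/2+1)$, even with nonlinear and adaptive postprocessing, and we obtain corresponding bounds for every total spin. The obstruction disappears in bases indexed by Clebsch–Gordan couplings. In real space, we construct a smooth, exactly antisymmetric and exactly spin-pure architecture that is universal in the energy norm. Each amplitude and each local energy uses at most **three** network outputs, for every $N$. For arbitrary spin-free two-body Hamiltonians on orbitals or lattices, a balanced coupling tree gives polynomial cost.

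## 1. Introduction

Variational Monte Carlo (VMC) with neural networks learns a quantum state by minimizing a sampled estimate of its energy (Carleo and Troyer, 2017; Pfau et al., 2020; Hermann et al., 2020). Symmetries are usually imposed by a fixed layer on top of an unconstrained network. For antisymmetry, this layer can be exact and universal while using polynomially many network outputs (Chen and Lu, 2023). Nonrelativistic Hamiltonians have a second symmetry, and their eigenstates can be chosen to satisfy

$$
\hat S^2\Psi=S(S+1)\Psi . \tag{1}
$$

A model that violates (1) can mix nearly degenerate states of different spin. This is a serious source of error for transition-metal complexes and excited states.

The difficulty is that a spin rotation sends one configuration to a superposition of exponentially many, so averaging over a few transformed inputs is unavailable. Spin penalties (Z. Li et al., 2024) enforce (1) only approximately. The projector of Löwdin (1955) is exact, but it reads exponentially many amplitudes. Recent spin-adapted architectures combine neural orbitals with spin functions written as short sums of products (R. Li et al., 2025; Y. Li et al., 2026; Sereda et al., 2026), and the number of terms has become a central concern (Zhang et al., 2026). Vieijra et al. (2020) work in a sequentially coupled basis, which is efficient for short-range spin chains. This leaves a basic question.

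> Can a neural wavefunction for a general many-electron Hamiltonian be exactly spin-pure, universal and of polynomial cost?

In this work, we formalize the question and answer it. The answer depends on the basis in which the spin is sampled. In the basis of up and down spins, called the $S_z$ basis, the optimal cost is essentially

$$
q^*=2^{N/2-S}\,\frac{2S+1}{N/2+S+1}. \tag{2}
$$

For a singlet of 100 electrons, this exceeds $10^{13}$. If we instead sample a path of intermediate spins, coupled in the order in which the electrons lie along an axis, the cost drops to three. Table 1 compares the methods.

| Method | Exact spin | Universal | Network outputs used |
|---|---|---|---|
| Spin penalty | No | Depends on the network | Polynomial |
| Löwdin projection | Yes | Yes | $\binom{N}{N/2}$ |
| Polynomially many spin-adapted determinants | Yes | No | Polynomial |
| Sequential coupling on a lattice | Yes | Yes | Polynomial for short-range chains |
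| Optimum in the $S_z$ basis (Theorem 6) | Yes | Yes | $(1+o(1))\,2^{N/2}/(N/2+1)$ |
| Ours, real space (Theorems 12 and 13) | Yes | Yes, in $H^1$ | $3$ |
| Ours, $L$ orbitals (Theorem 15) | Yes | Yes | At most $L^4$ per two-body term |

*Table 1: Comparison with previous methods, for singlets.*

Our contributions are the following.

- We prove that the optimal cost in the $S_z$ basis lies between $q^*-1$ and $q^*+\sqrt{2Nq^*}+N$.
- We show that the cost stays exponential if a polynomial layer need only reach constant fidelity, or if a linear layer need only guarantee constant singlet weight.
- We construct a real-space architecture of constant cost, determine exactly in which Sobolev spaces $H^s$ it is universal, and prove an error bound that is polynomial in $N$.
- We obtain polynomial cost for all spin-free two-body Hamiltonians in second quantization.

| Symbol | Meaning | Symbol | Meaning |
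|---|---|---|---|
| $n$ | $N/2-S$, the number of down spins | $\Omega$, $M$ | Spin strings, and their number |
| $V$, $d$ | Spin-$S$ space, and its dimension | $F$, $q$ | A readout, and its cost |
| $e_p$ | Basis vector of the path $p$ | $\rho$ | Signed action of $\mathfrak S_N$ on $V$ |
| $t_i$ | First coordinate of electron $i$ | $X$ | Sorted configurations |

*Table 2: Notation.*

Section 2 recalls the background, and Section 3 formulates the problem. Section 4 treats the $S_z$ basis. Section 5 gives the real-space construction, and Section 6 treats orbitals and lattices. Sections 7 and 8 cover related works and the scope of the results, and Section 9 concludes. The lemmas are proved in Appendix A.

## 2. Preliminaries

All amplitudes are real, as is customary for real Hamiltonians. We fix $N\ge2$ and $S\ge 0$ such that $n=N/2-S$ is a nonnegative integer. We work with $S_z=S$, since all members of a spin multiplet have the same energy.

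### 2.1 Spin Spaces and Valence-Bond Vectors

Let $\Omega\subset\{\uparrow,\downarrow\}^N$ consist of the strings with $n$ down spins, and let $M=|\Omega|=\binom Nn$. We identify $x\in\mathbb R^\Omega$ with the multilinear polynomial

$$
P_x(z)=\sum_{\sigma\in\Omega}x_\sigma\prod_{i:\,\sigma_i=\downarrow}z_i .
$$

The spin-raising operator acts as $\sum_i\partial/\partial z_i$. Its kernel $V\subseteq\mathbb R^\Omega$ is the space of vectors of total spin $S$. The symmetric group $\mathfrak S_N$ acts by orthogonal matrices $U(\pi)$, which move spin $i$ to position $\pi(i)$. It is classical (Pauncz, 1979) that $V$ is irreducible under this action and has dimension

$$
d=\binom Nn-\binom N{n-1}=M\,\frac{N-2n+1}{N-n+1}.
$$

Thus (2) can be written as $q^*=2^nd/M$, and $q^*\ge 2^n/(n+1)$.

A *valence-bond vector* is a vector with polynomial $\prod_{l=1}^n(z_{a_l}-z_{b_l})$, where the $2n$ indices are distinct. It lies in $V$ and has exactly $2^n$ nonzero entries. By irreducibility, these vectors span $V$. No nonzero vector of $V$ is sparser.

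**Lemma 1 (Frankl and Pach, 1983).** *Every nonzero $x\in V$ has at least $2^n$ nonzero entries.*

### 2.2 Wavefunctions and Variational Monte Carlo

For $r=(r_1,\dots,r_N)\in\mathbb R^{3N}$, put $(\pi r)_i=r_{\pi^{-1}(i)}$. Let $\rho(\pi)=\operatorname{sgn}(\pi)U(\pi)|_V$. A *spin-$S$ wavefunction* is a map $\Psi:\mathbb R^{3N}\to V$ such that

$$
\Psi(\pi r)=\rho(\pi)\Psi(r)\qquad\text{for all }\pi\in\mathfrak S_N. \tag{3}
$$

Equation (3) expresses antisymmetry, and taking values in $V$ expresses (1).

The Hamiltonian $\hat H=-\frac12\Delta+v(r)$ acts on each component, where $v$ is the Coulomb potential of the electrons and fixed nuclei. It is self-adjoint on the Sobolev space $H^2$, and its quadratic form is continuous on $H^1$ (Kato, 1951). We call the $H^1$ norm the *energy norm*.

Let $t_i$ be the first coordinate of $r_i$, and let $X=\{r:t_1\le\dots\le t_N\}$. Choose any orthonormal basis $(e_p)$ of $V$ and write $\psi_p=\langle e_p,\Psi\rangle$. VMC samples $(r,p)$, with $r\in X$, from the density proportional to $\psi_p(r)^2$. It then averages the *local energy* $E_{\rm loc}=(\hat H\psi_p)(r)/\psi_p(r)$. By (3), the pointwise inner products of $\Psi$ and $\hat H\Psi$ are symmetric in $r$. Hence, for $\Psi\in H^2$ and any real $E$,

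$$
\mathbb E[E_{\rm loc}]=\frac{\langle\Psi,\hat H\Psi\rangle}{\|\Psi\|^2},\qquad
\operatorname{Var}(E_{\rm loc})\le\frac{\|(\hat H-E)\Psi\|^2}{\|\Psi\|^2}. \tag{4}
$$

The same holds for the coordinate basis of $\mathbb R^\Omega$, which is the $S_z$ basis. By (3), that choice is equivalent to the usual practice of fixing one spin string and sampling unsorted positions.

### 2.3 The Path Basis

A *path* is a sequence $p=(j_0,\dots,j_N)$ with $j_0=0$, $j_N=S$, $j_i\ge0$ and $|j_i-j_{i-1}|=\frac12$. Contracting Clebsch–Gordan (CG) matrices along $p$ gives an equivariant isometry from the spin-$S$ representation into the space of $N$ spins, and different paths have orthogonal images. This is the genealogical construction (Pauncz, 1979); Shao et al. (2025) describe it in terms of path matrices.

The images $e_p$ of the highest-weight vector form an orthonormal basis of $V$. Each $e_p$ is an eigenvector of $(\hat S_1+\dots+\hat S_i)^2$ with eigenvalue $j_i(j_i+1)$.

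With suitable signs, the transposition $s_i=(i\;\,i{+}1)$ acts by Young's orthogonal form. If $j_{i-1}\neq j_{i+1}$, then $U(s_i)e_p=e_p$. If $j_{i-1}=j_{i+1}=j$, then $U(s_i)$ acts on the two paths with $j_i=j+\frac12$ and $j_i=j-\frac12$ by

$$
\frac1{2j+1}\begin{pmatrix}-1&2\sqrt{j(j+1)}\\ 2\sqrt{j(j+1)}&1\end{pmatrix}, \tag{5}
$$

where the second path is absent if $j=0$. For $I\subseteq\{1,\dots,N-1\}$, let $\mathfrak S_I$ be the group generated by $\{s_i:i\in I\}$.

**Lemma 2.** *We have $|\mathfrak S_I|\le(|I|+1)!$. For $\pi\in\mathfrak S_I$, the vector $\rho(\pi)e_p$ is a combination of the at most $2^{|I|}$ vectors $e_{p'}$ whose paths agree with $p$ outside $I$.*

## 3. Problem Formulation

We separate an architecture into an unconstrained network and a fixed layer that enforces the symmetry. The network may be as large as the target requires. We measure the overhead of the layer, as is done for frame averaging (Puny et al., 2022).

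### 3.1 Readouts in the $S_z$ Basis

Fix the positions of the electrons. Let $\theta\in\mathbb R^D$ list every scalar network output that might be requested, for any spin string and at any network input. Trainable constants are also entries of $\theta$. The number $D$ is finite but otherwise unrestricted.

**Definition 3.** *A* readout *is a continuous map $F:\Theta\to\mathbb R^\Omega$ on a nonempty open set $\Theta\subseteq\mathbb R^D$.*

1. *It is* pure *if $F(\Theta)\subseteq V$.*
2. *A pure readout is* universal *if $\{\lambda F(\theta):\lambda\in\mathbb R,\ \theta\in\Theta\}$ is dense in $V$.*
3. *It has* cost at most $q$ *if, for every $\theta$ and $\sigma$, there is a set of at most $q$ coordinates such that $F_\sigma(\theta')=F_\sigma(\theta)$ whenever $\theta'\in\Theta$ agrees with $\theta$ on that set.*
4. *It is* tame *if its graph is definable in the ordered real field with the exponential function.*

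Any algorithm that computes an amplitude after reading at most $q$ outputs satisfies condition 3, even if it chooses them adaptively. Condition 4 allows any finite expression in arithmetic operations, comparisons, exponentials and logarithms. It covers determinants, Pfaffians, ReLU and softmax, and it excludes devices such as space-filling curves.

We use two properties of definable sets and maps (Wilkie, 1996; van den Dries, 1998). For every $l$, a definable map on an open set is $C^l$ on a dense open definable subset. Also, a definable set with empty interior is nowhere dense.

A single spatial configuration is enough to obtain lower bounds, even for a weak notion of approximation.

**Lemma 4.** *Suppose a real-space architecture uses a pure readout $F_r$ at each $r$. If the scalar multiples of its wavefunctions are $L^2$-dense among spin-$S$ wavefunctions, then $F_r$ is universal for almost every $r$.*

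For lattices and orbitals, a readout is obtained by restricting to one pattern of $N$ singly occupied sites. Our first problem is to find the least cost $Q(N,S)$ of a tame, pure and universal readout.

### 3.2 Architectures in Other Bases

In a basis of $V$, equation (1) holds automatically, and the difficulty moves to the local energy. In real space, the function on $X$ must extend smoothly under (3). Otherwise, the sampled energy misses contributions from the boundary of $X$ and need not be an upper bound on the ground-state energy. On orbitals, the Hamiltonian must have sparse rows in the new basis. Our second problem is to find a universal architecture in which both the amplitude and the local energy use few network outputs. In real space, an output is supplied together with its gradient and Laplacian.

## 4. The Exact Cost in the $S_z$ Basis

We first determine $Q(N,S)$. We then show that relaxing either requirement leaves an exponential cost.

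### 4.1 Matching Lower and Upper Bounds

If one network output affects the state, Lemma 1 forces it to affect at least $2^n$ amplitudes. Each amplitude depends on only $q$ outputs. Comparing these two counts limits the number of directions in which the state can move.

**Lemma 5.** *If a pure readout of cost at most $q$ is differentiable at $\theta$, its Jacobian at $\theta$ has rank at most $qM/2^n=qd/q^*$.*

**Theorem 6.** *For all $N$ and $S$,*

$$
q^*-1\;\le\;Q(N,S)\;\le\;q^*+\sqrt{2Nq^*}+N .
$$

*The upper bound is achieved by a linear readout that maps onto $V$. In particular, $Q(N,S)=(1+o(1))q^*$ as $N\to\infty$, uniformly over $N/2-S\ge2\log_2N$.*

*Proof.* We first prove the lower bound. Let $F$ be tame, pure and universal, with cost at most $q$. Choose a dense open definable set $\Theta'\subseteq\Theta$ on which $F$ is $C^{D+1}$. Consider the map

$$
G:\mathbb R\times\Theta'\to V,\qquad G(\lambda,\theta)=\lambda F(\theta).
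$$

By Lemma 5, its Jacobian has rank at most $qM/2^n+1$.

Suppose that this number is less than $d$. By Sard's theorem, the image of $G$ has measure zero in $V$. The image is definable, so it is nowhere dense. By continuity, its closure contains every $\lambda F(\theta)$ with $\theta\in\Theta$, which contradicts universality. Therefore

$$
q\ge\frac{(d-1)2^n}{M}=q^*-\frac{2^n}{M}\ge q^*-1 .
$$

For the upper bound, we find a basis of valence-bond vectors whose supports cover $\Omega$ evenly. Let $\mathcal B$ be the set of all valence-bond vectors. The symmetric operator $\sum_{b\in\mathcal B}bb^\top$ commutes with $\mathfrak S_N$, so it is scalar on $V$. Rescale all the vectors by one factor so that it is the identity on $V$. Taking determinants in an orthonormal basis of $V$, the Cauchy–Binet formula gives

$$
\det\Big(\sum_{b\in\mathcal B}w_b\,bb^\top\Big)=\sum_{B\subseteq\mathcal B,\ |B|=d}\det(B)^2\prod_{b\in B}w_b \tag{6}
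$$

for any weights $w_b$. Setting $w_b=1$ shows that $\det(B)^2$ is a probability distribution on bases $B\subseteq\mathcal B$.

Draw $B$ from this distribution, and let $R_\sigma$ be the number of $b\in B$ with $b_\sigma\ne0$. Put

$$
K_\sigma=\sum_{b\in\mathcal B:\ b_\sigma\neq0}bb^\top .
$$

The group $\mathfrak S_N$ is transitive on $\Omega$, so $\operatorname{tr}K_\sigma$ does not depend on $\sigma$. Moreover, $\sum_\sigma\operatorname{tr}K_\sigma=2^n\sum_b\|b\|^2=2^nd$. Thus $\operatorname{tr}K_\sigma=q^*$. For $\lambda\ge0$, equation (6) yields

$$
\mathbb E\,e^{\lambda R_\sigma}=\det\big(\mathrm{Id}+(e^\lambda-1)K_\sigma\big)\le\exp\big(q^*(e^\lambda-1)\big).
$$

The right side is the moment generating function of a Poisson variable. The Chernoff bound gives

$$
\Pr(R_\sigma\ge q^*+x)\le\exp\Big(-\frac{x^2}{2q^*+2x/3}\Big).
$$

For $x=\sqrt{2Nq^*}+N$, we have $x(x-2N/3)\ge2Nq^*$, so this probability is at most $e^{-N}$. Since $Me^{-N}<1$, some basis satisfies $R_\sigma<q^*+x$ for all $\sigma$. The readout $F(\theta)=\sum_{b\in B}\theta_b\,b$ has the required properties.

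Finally, $q^*\ge2^n/(n+1)$, so $q^*/N\to\infty$ when $n\ge2\log_2N$. ∎

A symmetrization layer is often required to leave symmetric inputs unchanged. For such a layer, very simple states already force the lower bound.

**Corollary 7.** *Let $F$ be a pure readout on an open subset of $\mathbb R^\Omega$, differentiable at a valence-bond vector $b_0$. Suppose that $F(b_0+\epsilon b)=b_0+\epsilon b$ for every valence-bond vector $b$ and all small $\epsilon$. Then $F$ has cost at least $q^*$.*

*Proof.* The Jacobian at $b_0$ fixes every $b$, so it has rank $d$. Apply Lemma 5. ∎

The amplitudes of the states $b_0+\epsilon b$ can be computed with $O(N)$ operations.

### 4.2 Relaxing Universality or Purity

We first keep exact purity and ask only for a nonnegligible overlap with each target. The next theorem covers sums of determinants or Pfaffians, multiplied by any learned factors.

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $F:\mathbb R^D\to V$ be a polynomial readout of degree at most $\ell\ge1$ and cost at most $q\ge1$. For at least half of the unit vectors $\varphi\in V$, in the uniform measure,*

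$$
\langle\varphi,F(\theta)\rangle^2\le C\,\frac q{q^*}\,(N+\log\ell)\,\|F(\theta)\|^2\qquad\text{for all }\theta .
$$

*Proof.* We may assume $q\le q^*$. Put $m=\lfloor qd/q^*\rfloor$, so that $1\le m\le d$.

We first reduce the number of variables. Extend $F$ to $\mathbb C^D$. By Lemma 5, all Jacobian minors of order greater than $m$ vanish identically. Choose a point where the rank takes its maximum value $m_0\le m$, and choose $m_0$ variables with independent partial derivatives there. Freezing the other variables gives a polynomial map $G$.

The Zariski closures of the images of $G$ and $F$ are nested, irreducible and of dimension $m_0$, so they coincide. The image of $G$ is constructible, and hence dense in its Zariski closure in the Euclidean topology. It therefore suffices to prove the inequality for $G$, with $|\langle\varphi,G\rangle|^2$ on the left. After adding dummy variables, $G$ is defined on $\mathbb C^m$.

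Next we cover its normalized image. Let $y_1,\dots,y_{2d}$ be the real and imaginary parts of the coordinates of $G$ in an orthonormal basis of $V$. Consider the polynomials

$$
y_i\quad\text{and}\quad y_i^2-(l/d)^2\|y\|^2,\qquad 1\le i\le2d,\quad1\le l\le d .
$$

Their signs determine each coordinate of $y/\|y\|$ to within $1/d$. They thus determine this vector to within $\sqrt{2/d}$.

Any $K\ge\nu$ real polynomials of degree at most $\ell'$ in $\nu$ variables have at most $(8e\ell'K/\nu)^\nu$ sign patterns, zero included as a sign (Warren, 1968; Goldberg and Jerrum, 1995). Here $K=2d(d+1)$, $\nu=2m$ and $\ell'=2\ell$. So there are $J\le(90\ell d^2)^{2m}$ complex unit vectors $x_1,\dots,x_J$ such that every normalized nonzero value of $G$ is within $\sqrt{2/d}$ of one of them.

For a real unit vector $x$ and a uniform unit vector $\varphi$, we have $\Pr(\langle\varphi,x\rangle^2\ge\tau)\le2e^{-d\tau/2}$ (Ball, 1997). Applying this to the normalized real and imaginary parts of $x_i$ gives $\Pr(|\langle\varphi,x_i\rangle|^2\ge\tau)\le4e^{-d\tau/2}$. Take $\tau=2\ln(8J)/d$. With probability at least $\frac12$, none of these $J$ events occurs. In that case,

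$$
\frac{|\langle\varphi,G\rangle|^2}{\|G\|^2}\le2\tau+\frac4d\le C\,\frac md\,(N+\log\ell),
$$

where we used $d\le2^N$. Since $m/d\le q/q^*$, the theorem follows. ∎

We now relax purity. Let $S=0$, and let $\Pi$ be the orthogonal projection onto $V$. Lemma 1 has the following robust counterpart.

**Lemma 9.** *If $x\in\mathbb R^\Omega$ has $K\ge1$ nonzero entries, then $\|\Pi x\|^2\le\frac4N(1+\ln K)\|x\|^2$.*

**Theorem 10.** *Let $S=0$ and $\epsilon>0$. Let $F$ be a linear readout such that $\Pi F$ maps onto $V$ and $\|\Pi F(\theta)\|^2\ge\epsilon\|F(\theta)\|^2$ for all $\theta$. Then its cost is at least $e^{\epsilon N/4-1}/(N/2+1)$.*

*Proof.* The matrix of $F$ has at least $d$ nonzero columns. By Lemma 9, each has at least $e^{\epsilon N/4-1}$ nonzero entries. If the cost is $q$, each of the $M$ rows has at most $q$ nonzero entries. The claim follows from $d/M=1/(N/2+1)$. ∎

## 5. Constant Cost in Real Space

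We now address the problem of Section 3.2. Section 5.1 gives the construction and its guarantees, and Section 5.2 gives an example.

### 5.1 The Theory and Method

The network receives a configuration $r$ and a path $p$, and returns a scalar $u_p(r)$. We write $u=\sum_pu_pe_p$. This vector has exponentially many components and is never formed.

A generic boundary point of $X$ exchanges two electrons that are adjacent in the sorted order. By (5), this exchange mixes at most two paths, so we can join the function smoothly across the boundary at constant cost. Many simultaneous ties would be expensive. However, they occur on a set of high codimension, near which the wavefunction can be cut off.

Fix an integer $k\ge0$ and a width $0<\delta\le1$. Fix a smooth function $h:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Define

$$
a(r)=\prod_{i<j}h\Big(\frac{t_j-t_i}\delta\Big),\qquad
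g(r)=\sum_{i=1}^{N-1}h\Big(3-\frac{t_{i+1}-t_i}\delta\Big),
$$

$$
Z(r)=\sum_{\pi\in\mathfrak S_N}a(\pi r),\qquad
W(r)=\frac{a(r)\,h(k-g(r))}{Z(r)} .
$$

The factor $a$ selects nearly sorted configurations, and $g$ is a smooth count of small gaps. Since $a=1$ on $X$, we have $Z\ge1$. Our wavefunction is

$$
(\mathcal A_{k,\delta}u)(r)=\sum_{\pi\in\mathfrak S_N}W(\pi r)\,\rho(\pi)^{-1}u(\pi r). \tag{7}
$$

We call $r$ *$\delta$-sorted* if $t_j>t_i-\delta$ for all $i<j$. Let $Y$ be the open set of $\delta$-sorted configurations with $g<k+1$. Let $\nu_\eta(r)$ be the number of gaps smaller than $\eta$ between consecutive terms of the sorted list of $t_1,\dots,t_N$. Constants $C_k$ depend only on $k$ and $h$.

**Lemma 11.** *The following statements hold.*

1. *Let $r\in X$ and $I=\{i:t_{i+1}-t_i<\delta\}$. If $\pi r$ is $\delta$-sorted, then $\pi\in\mathfrak S_I$ and $|I|\le g(\pi r)\le\nu_{6\delta}(r)$.*
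2. *The function $a$ and all its derivatives vanish at configurations that are not $\delta$-sorted. The function $W$ and all its derivatives vanish outside $Y$.*
3. *We have $0\le W\le1$ and $|\nabla W|\le C_k\sqrt N/\delta$. For fixed $N$, the derivatives of $W$ of order $s$ are uniformly $O(\delta^{-s})$.*

> **Algorithm 1: Evaluating a spin-pure amplitude**
>
> **Input:** A sorted configuration $r$ and a path $p$.
>
> **Step 1.** Find $I=\{i:t_{i+1}-t_i<\delta\}$. If $|I|>k$, return $0$.
>
> **Step 2.** Compute $Z(r)=\sum_{\pi\in\mathfrak S_I}a(\pi r)$, and compute $W(\pi r)$ for each $\pi\in\mathfrak S_I$.
>
> **Step 3.** For each $\pi\in\mathfrak S_I$, expand $\rho(\pi)e_p$ in the path basis using (5).
>
> **Output:** $\displaystyle\sum_{\pi\in\mathfrak S_I}\sum_{p'}W(\pi r)\,\langle\rho(\pi)e_p,e_{p'}\rangle\,u_{p'}(\pi r)$.

**Theorem 12.** *For every smooth $u$, the function $\mathcal A_{k,\delta}u$ is a smooth spin-$S$ wavefunction. At every $r\in X$ and every path $p$, its amplitude and local energy use at most $(k+1)!\,2^k$ network outputs. For $k=1$, they use at most three. Apart from evaluating these outputs and the potential, the computation takes $O_k(N)$ operations.*

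*Proof.* The sum (7) is smooth and takes values in $V$. Substituting $\pi'=\pi\tau$ gives

$$
(\mathcal A_{k,\delta}u)(\tau r)=\sum_{\pi'}W(\pi'r)\,\rho(\pi'\tau^{-1})^{-1}u(\pi'r)=\rho(\tau)(\mathcal A_{k,\delta}u)(r),
$$

which is (3).

Fix $r\in X$. By Lemma 11(2), only permutations with $\pi r\in Y$ contribute to (7) or to any of its derivatives at $r$. If one exists, Lemma 11(1) gives $|I|\le g(\pi r)<k+1$, and all of them lie in $\mathfrak S_I$. The same lemma reduces the sum defining $Z$ to $\mathfrak S_I$. Hence Algorithm 1 is correct, and its output can be differentiated term by term.

By Lemma 2, there are at most $(k+1)!\,2^k$ terms. For $k=1$, the identity contributes one term and the single transposition contributes at most two.

For $\pi\in\mathfrak S_I$, at most $\binom{k+1}2$ pairs in $\pi r$ are out of order. Every other factor of $a$ equals one and has vanishing derivatives. The function $g$, its gradient and its Laplacian take $O(N)$ operations, counting an evaluation of $h$, $h'$ or $h''$ as one operation. This gives the stated running time. ∎

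We next prove universality. Let $\mathcal N$ be a class of smooth compactly supported functions $u$ that is dense in $H^s(\mathbb R^{3N};V)$. One example consists of sigmoid networks in the variables $(r,p)$, multiplied by a smooth cutoff of adjustable radius. This class is dense because such networks approximate smooth functions in $C^s$ on compact sets (Hornik, 1991).

If $\Psi$ already satisfies (3), then

$$
\mathcal A_{k,\delta}\Psi=\chi_\delta\Psi,\qquad\text{where }\ \chi_\delta(r)=\sum_\pi W(\pi r)\in[0,1]. \tag{8}
$$

The function $\chi_\delta$ is symmetric, and Lemma 11(1) gives

$$
\chi_\delta(r)=0\ \text{ if }\ \nu_\delta(r)>k,\qquad \chi_\delta(r)=1\ \text{ if }\ \nu_{6\delta}(r)\le k. \tag{9}
$$

**Theorem 13.** *Let $s\ge1$ be an integer. If $k\ge2s-1$, the set $\{\mathcal A_{k,\delta}u:u\in\mathcal N,\ 0<\delta\le1\}$ is dense in the space of spin-$S$ wavefunctions in $H^s$. If $k<2s-1$ and $N\ge k+2$, it is not dense.*

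*Proof.* Let $\Sigma$ be the set of configurations in which at least $k+1$ sorted gaps are zero. It is a finite union of subspaces of codimension $k+1$, and it is empty if $N\le k+1$. Let $\mathcal D$ be the linear space of smooth spin-$S$ wavefunctions with compact support disjoint from $\Sigma$.

Let $\Phi\in\mathcal D$. By compactness, $\nu_{6\delta}\le k$ on its support for small $\delta$. Equations (8) and (9) then give $\mathcal A_{k,\delta}\Phi=\Phi$. For fixed $\delta$, the operator $\mathcal A_{k,\delta}$ is bounded on $H^s$ by Lemma 11(3). Approximating $\Phi$ by $u\in\mathcal N$ shows that $\Phi$ is in the closure of our set. It remains to show that $\mathcal D$ is dense.

Radial cutoffs and radial mollification preserve (3). So it suffices to approximate a smooth compactly supported spin-$S$ wavefunction $\Psi$. By (9), $\chi_\delta\Psi\in\mathcal D$. The difference $(1-\chi_\delta)\Psi$ is supported within distance $O(\delta)$ of $\Sigma$, on a set of volume $O(\delta^{k+1})$. Its derivatives of order at most $s$ are $O(\delta^{-s})$. Therefore

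$$
\|(1-\chi_\delta)\Psi\|_{L^2}\to0,\qquad\|(1-\chi_\delta)\Psi\|_{H^s}^2=O(\delta^{k+1-2s}).
$$

If $k\ge2s-1$, the functions $\chi_\delta\Psi$ are bounded in $H^s$ and converge to $\Psi$ in $L^2$. They thus converge weakly in $H^s$. The weak closure of the linear space $\mathcal D$ equals its norm closure, which proves density.

Now suppose $k+1<2s$ and $N\ge k+2$. By the trace theorem, restriction to the subspace $\{t_1=\dots=t_{k+2}\}$ is continuous from $H^s$ to $L^2$. Every $\mathcal A_{k,\delta}u$ vanishes on this subspace. However, the subspace contains a configuration of distinct positions. A small smooth bump at that configuration, extended by (3), is a spin-$S$ wavefunction with nonzero trace. It cannot be approximated. ∎

For $k=1$, the infimum of the VMC energy over our architecture is therefore the exact lowest energy of the spin-$S$ sector. For $k=3$, every spin-$S$ eigenfunction can be approximated in $H^2$. By (4), the variance of the local energy then tends to zero as well.

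Density alone leaves open whether $\delta$ must be exponentially small in $N$. For $k=4$, an inverse-polynomial width suffices.

**Theorem 14.** *There is a constant $C$, depending only on $h$, such that every spin-$S$ wavefunction $\Psi\in H^2$ and every $u\in H^1$ satisfy*

$$
\|\mathcal A_{4,\delta}u-\Psi\|_{H^1(X)}\le C N^{11/2}\,\delta\,\|\nabla^2\Psi\|_{L^2(X)}+C\,\frac{\sqrt N}{\delta}\,\|u-\Psi\|_{H^1(Y)} .
$$

*Proof.* Put $w=u-\Psi$. By (8), the error is $\mathcal A_{4,\delta}w-(1-\chi_\delta)\Psi$.

At each $r\in X$, at most $5!$ permutations contribute to (7). Lemma 11(3) and the Cauchy–Schwarz inequality give

$$
\big(|\mathcal A_{4,\delta}w|^2+|\nabla\mathcal A_{4,\delta}w|^2\big)(r)\le\frac{CN}{\delta^2}\sum_{\pi:\ \pi r\in Y}\big(|w|^2+|\nabla w|^2\big)(\pi r).
$$

The sets $\pi X$ tile $\mathbb R^{3N}$ up to a null set. Integrating over $X$ therefore gives the second term of the bound.

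For the first term, let $B=\{r:\nu_{6\delta}(r)\ge5\}$. Outside $B$, the function $\chi_\delta$ takes its maximum value $1$, so its gradient vanishes. Everywhere, $|\nabla\chi_\delta|\le C\sqrt N/\delta$.

For each forest $T$ with five edges on $\{1,\dots,N\}$, let

$$
\Lambda_T=\{r:t_i=t_j\text{ for every edge }ij\text{ of }T\}.
$$

There are at most $N^{10}$ such subspaces, and each has codimension five. If $r\in B$, five of its small gaps define such a forest. Moving five coordinates by at most $30\delta$ each takes $r$ into $\Lambda_T$. Hence $r$ is within $68\delta$ of $\Lambda_T$.

The Hardy and Rellich inequalities on $\mathbb R^5$ state that

$$
\int\frac{|f|^2}{|y|^2}\,dy\le\frac49\int|\nabla f|^2\,dy,\qquad\int\frac{|f|^2}{|y|^4}\,dy\le\frac{16}{25}\int|\Delta f|^2\,dy,
$$

for $f\in H^1$ and $f\in H^2$, respectively (Davies and Hinz, 1998). On the five-dimensional planes orthogonal to $\Lambda_T$, apply the first to the components of $\nabla\Psi$ and the second to those of $\Psi$. Integrating along $\Lambda_T$ and summing over $T$ gives

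$$
\|\nabla\Psi\|_{L^2(B)}\le CN^5\delta\,\|\nabla^2\Psi\|_{L^2},\qquad\|\Psi\|_{L^2(B)}\le CN^5\delta^2\,\|\nabla^2\Psi\|_{L^2}.
$$

Consequently,

$$
\|(1-\chi_\delta)\Psi\|_{H^1}\le\frac{C\sqrt N}\delta\|\Psi\|_{L^2(B)}+\|\nabla\Psi\|_{L^2(B)}\le CN^{11/2}\delta\,\|\nabla^2\Psi\|_{L^2}.
$$

The integrands at both ends are symmetric in $r$, so the same inequality holds with both norms taken over $X$. ∎

For a normalized Coulomb eigenfunction, $\|\nabla^2\Psi\|_{L^2}=\|\Delta\Psi\|_{L^2}$ is polynomially bounded in $N$, the total nuclear charge and the energy. This follows from the eigenvalue equation and the three-dimensional Hardy inequality. Moreover, $\|\Psi\|_{H^1(Y)}^2\le120\,\|\Psi\|_{H^1(X)}^2$, so the second term in Theorem 14 measures a relative error. Imposing the exact symmetry thus requires only polynomially higher accuracy from the network.

### 5.2 An Example with Three Electrons

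Take $N=3$, $S=\frac12$ and $k=1$. The two paths are $p=(0,\frac12,1,\frac12)$ and $p'=(0,\frac12,0,\frac12)$. Let $r$ be sorted with $t_2-t_1\ge6\delta$. Put $r'=(r_1,r_3,r_2)$ and $\omega=h((t_2-t_3)/\delta)$. Equation (5) with $j=\frac12$, together with the fermionic sign, gives

$$
\psi_p(r)=\frac1{1+\omega}\Big(u_p(r)+\frac\omega2\,u_p(r')-\frac{\sqrt3\,\omega}2\,u_{p'}(r')\Big).
$$

If $t_3-t_2\ge\delta$, this is just $u_p(r)$. As the gap closes, the other two terms switch on and enforce (3) across the boundary of $X$. A formula with at most three terms handles an isolated small gap for every $N$.

## 6. Extension to Orbital and Lattice Hamiltonians

Consider $L\ge2$ spatial orbitals, with fermionic operators $c_{a\sigma}$. Put $E_{ab}=\sum_{\sigma\in\{\uparrow,\downarrow\}}c^\dagger_{a\sigma}c_{b\sigma}$. A general spin-free two-body Hamiltonian has the form

$$
\hat H=\sum_{a,b}\alpha_{ab}E_{ab}+\sum_{a,b,a',b'}\beta_{aba'b'}E_{ab}E_{a'b'} . \tag{10}
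$$

This includes molecular Hamiltonians and Hubbard models. On singly occupied sites, it includes Heisenberg models on any graph.

An electron can now hop between distant sites. In the sequential basis, such a hop can change every intermediate spin between them, which allows exponentially many resulting paths. We therefore couple along a binary tree with leaves $1,\dots,L$, in that order, and depth $\kappa=\lceil\log_2L\rceil$.

A *labeling* $\lambda$ assigns an occupation in $\{0,1,2\}$ to each leaf, with total $N$. A leaf has spin $\frac12$ if it is singly occupied, and spin $0$ otherwise. Each internal node $x$ receives a spin $j_x$ that the CG rule allows from its children $x'$ and $x''$. The root has spin $S$.

At a leaf, let $P_x^\lambda$ be the inclusion of the states with the given occupation. At an internal node, let

$$
P_x^\lambda=(P_{x'}^\lambda\otimes P_{x''}^\lambda)\,C_x^\lambda, \tag{11}
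$$

where $C_x^\lambda$ is the isometric CG matrix for these three spins. Let $e_\lambda$ be the image of the highest-weight vector at the root.

The CG decomposition is orthogonal and complete at each node. Hence the $e_\lambda$ form an orthonormal basis of the sector with $N$ electrons, total spin $S$ and $S_z=S$. For any network $u$ on labelings, the state $\Psi=\sum_\lambda u(\lambda)e_\lambda$ is spin-pure. Every state in the sector has this form.

**Theorem 15.** *In this basis, each row of $E_{ab}$ has fewer than $L^2$ nonzero entries, and each row of $E_{ab}E_{a'b'}$ has fewer than $L^4$. These entries can be listed with polynomially many arithmetic operations and square roots. Thus, if (10) has $K$ terms, a local energy uses at most $KL^4$ network outputs and polynomial time.*

*Proof.* Let $\hat S_x$ be the total spin of the leaves below $x$. The basis vectors are distinguished by their occupations and by the eigenvalues $j_x(j_x+1)$ of the operators $\hat S_x^2$. The same construction, with arbitrary particle number, root spin and $S_z$, gives a basis of the whole Fock space.

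If the leaf $b$ is not below $x$, then $c_{b\sigma}$ commutes with $\hat S_x$, because $\hat S_x$ is even in the fermionic operators of other orbitals. So $j_x$ is unchanged. If $b$ is below $x$, then $c_{b\uparrow}$ and $c_{b\downarrow}$ span a spin-$\frac12$ representation under commutation with $\hat S_x$. By the CG rule, they change $j_x$ by $\pm\frac12$. The same statements hold for $c^\dagger_{a\sigma}$.

The operator $E_{ab}$ changes the occupations in a determined way, and it preserves the root spin and $S_z$. Each of $a$ and $b$ has at most $\kappa-1$ internal ancestors other than the root. Hence $E_{ab}e_\lambda$ is supported on an explicit list of at most $4^{\kappa-1}<L^2$ labelings. Since $E_{ab}^\top=E_{ba}$, the same bound holds for rows. Multiplying two such matrices gives the bound $L^4$.

It remains to compute the entries. Under the Jordan–Wigner identification, $c^\dagger_{a\sigma}c_{b\sigma}$ is a tensor product of single-site matrices. Let $O_x$ be the product of the factors below $x$, and put $R_x=(P_x^\mu)^\top O_xP_x^\lambda$. By (11),

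$$
R_x=(C_x^\mu)^\top(R_{x'}\otimes R_{x''})\,C_x^\lambda .
$$

Each $R_x$ has at most $L+1$ rows and columns, and the CG coefficients have closed formulas of polynomial length. One pass from the leaves to the root therefore computes $\langle e_\mu,c^\dagger_{a\sigma}c_{b\sigma}e_\lambda\rangle$ in polynomial time. ∎

The same recursion computes $\langle e_\lambda,\Phi\rangle$ for any matrix product state $\Phi$ in the given orbital order, by storing $2j_x+1$ bond matrices at each node. Spin-projected matrix product states of polynomial bond dimension thus have efficiently computable amplitudes in this basis.

## 7. Related Works

Spin eigenfunctions have a long history in quantum chemistry. Löwdin (1955) introduced the projection method, and Pauncz (1979) treats the valence-bond and genealogical bases. Dobrautz et al. (2019) use sequentially coupled states in stochastic configuration interaction. Vieijra et al. (2020) introduced neural networks whose inputs are intermediate spins, and Vieijra and Nys (2021) extended this approach to a two-dimensional lattice. Sections 5 and 6 adopt their idea of feeding coupling labels to the network. Coupling trees and the selection rule in Theorem 15 are classical. That theorem adds the observation that logarithmic depth makes every two-body term polynomially sparse.

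For electrons, R. Li et al. (2025) antisymmetrize neural orbitals against a fixed spin function. Y. Li et al. (2026) and Zhang et al. (2026) develop a second-quantized version with compressed spin functions. Sereda et al. (2026) combine masked determinants with genealogical coefficients. Zhan et al. (2025) compare determinant architectures and observe that evaluating a spin-dependent network on rotated spins is exponentially expensive. Their observation concerns direct evaluation, whereas Theorem 6 applies to every tame readout. We know of no earlier lower bound of this generality, and of no earlier universal spin-pure architecture of polynomial cost in real space.

Sorting has been used to impose antisymmetry by Hutter (2020) and Richter-Powell et al. (2023). Equation (7) is a weighted frame average (Puny et al., 2022; Pozdnyakov and Ceriotti, 2023; Dym et al., 2024) with an added cutoff. Dym et al. (2024) show that continuity-preserving frames for permutations must grow with the number of points. We obtain constant size by asking for Sobolev approximation, in which sets of zero capacity can be removed (Adams and Hedberg, 1996).

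The double counting behind Lemma 5 is the usual bound on the density of a generator matrix of a linear code, applied here to a Jacobian. The concentration argument in Theorem 6 is standard for determinantal measures (Hough et al., 2006). Asadpour et al. (2010) use such measures in a similar way to find thin spanning trees.

## 8. Discussion

### 8.1 Scope of the Results

Our cost counts network outputs. It does not bound the size of the network needed for a given state, or the mixing time of the sampler. Theorem 6 is therefore consistent with the success of compact spin-adapted architectures on particular molecules. Conversely, a change of basis can make a simple state harder to describe. We do not know a small network for the path amplitudes of a general real-space Hartree–Fock state, and we have not tested the constructions numerically.

The upper bound in Theorem 6 is an existence result, and it gives no efficient procedure for finding the basis. Theorem 10 is restricted to linear readouts. Section 5 assumes a multiplicative potential, so it does not cover nonlocal pseudopotentials.

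For $k<N-1$, our real-space functions vanish near $\Sigma$, so they are not universal in the supremum norm. For $k=N-1$, equation (7) reproduces every spin-$S$ wavefunction exactly, but its cost grows with the number of near ties. Whether uniform approximation is possible at polynomial worst-case cost remains open.

### 8.2 Other Groups

Young's orthogonal form exists for every irreducible representation of $\mathfrak S_N$, and an adjacent transposition always mixes at most two basis vectors. The proofs in Section 5 therefore apply to every permutation symmetry type. The cost remains three for $k=1$, and it is bounded in terms of $k$ in general. By Schur–Weyl duality, this covers fermions and bosons with internal $SU(m)$ symmetry, for any $m$.

## 9. Conclusion

We determined the overhead of exact spin symmetry for universal neural wavefunctions. In the $S_z$ basis, it is asymptotically $2^{N/2-S}(2S+1)/(N/2+S+1)$ away from full polarization, and nonlinear or adaptive readouts do not reduce it. In a path basis ordered by position, three network outputs suffice for universality in the energy norm. On orbitals and lattices, a balanced coupling tree gives polynomial overhead.

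## Appendix A. Proofs

**Proof of Lemma 1.** Since $\sum_i\partial_iP_x=0$, we have $P_x(z+\mathbf 1)=P_x(z)$. The polynomial is homogeneous of degree $n$, so it vanishes to order $n$ at $\mathbf 1=(1,\dots,1)$.

We show that a nonzero multilinear polynomial vanishing to order at least $n$ at $\mathbf 1$ has at least $2^n$ monomials. We use induction on the number of variables. The claim is clear for $n=0$, which includes the case of no variables. Otherwise, write $P=A+z_NB$, where $A$ and $B$ do not involve $z_N$. If one of them is zero, the other vanishes to order at least $n$, and the induction hypothesis applies. If both are nonzero, then $B=\partial_NP$ and $A=P-z_NB$ vanish to order at least $n-1$. Each then has at least $2^{n-1}$ monomials. ∎

**Proof of Lemma 2.** Let the maximal runs of consecutive integers in $I$ have lengths $m_1,m_2,\dots$. Then $|\mathfrak S_I|=\prod_l(m_l+1)!\le(|I|+1)!$.

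For $i\notin I$, every $\pi\in\mathfrak S_I$ preserves $\{1,\dots,i\}$. It therefore commutes with $(\hat S_1+\dots+\hat S_i)^2$ and preserves $j_i$. Choosing the labels at positions in $I$ from left to right leaves at most two choices at each position. ∎

**Proof of Lemma 4.** The configurations of distinct positions have full measure. Cover them by countably many balls $B$ such that the images $\pi B$ are pairwise disjoint. Fix such a ball, and fix a vector $x$ from a countable dense subset of $V$. The function equal to $\rho(\pi)x$ on $\pi B$, and to zero elsewhere, is a spin-$S$ wavefunction in $L^2$.

An approximating sequence has a subsequence that converges almost everywhere. So, for almost every $r\in B$, the vector $x$ lies in the closure of $\{\lambda F_r(\theta)\}$. Taking the union of the countably many exceptional null sets proves the lemma. ∎

**Proof of Lemma 5.** By Definition 3, the partial derivatives of $F_\sigma$ at $\theta$ vanish outside a set of at most $q$ coordinates. So the Jacobian has at most $qM$ nonzero entries. By purity, each of its columns lies in $V$. By Lemma 1, each nonzero column has at least $2^n$ nonzero entries. There are thus at most $qM/2^n$ nonzero columns. ∎

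**Proof of Lemma 9.** Normalize $\|x\|=1$. The projection onto singlets is $\int_{SU(2)}R^{\otimes N}\,dR$, with Haar probability measure. The variable $|R_{11}|^2$ is uniform on $[0,1]$. Hence $\xi=\min(|R_{11}|^2,|R_{12}|^2)$ is uniform on $[0,\frac12]$.

Every entry of $R^{\otimes N}$ has modulus at most $(1-\xi)^{N/2}\le e^{-\xi N/2}$. Also $\|x\|_1^2\le K$, and $R^{\otimes N}$ is unitary. Therefore

$$
\|\Pi x\|^2\le\int|\langle x,R^{\otimes N}x\rangle|\,dR\le2\int_0^\infty\min\big(1,Ke^{-\xi N/2}\big)\,d\xi=\frac4N(1+\ln K).\qquad∎
$$

**Proof of Lemma 11.** We first prove (1). Write $t'_i=t_{\pi^{-1}(i)}$. Let $i\notin I$ and $l\le i<m$, so that $t_m-t_l\ge\delta$. If $\pi(m)<\pi(l)$, then $\delta$-sortedness gives $t_l>t_m-\delta$, a contradiction. So $\pi$ preserves $\{1,\dots,i\}$ for every $i\notin I$, which means that $\pi\in\mathfrak S_I$.

Now fix any $i$. The $N-i+1$ numbers $t'_i,\dots,t'_N$ all exceed $t'_i-\delta$. The $i$ numbers $t'_1,\dots,t'_i$ are all less than $t'_i+\delta$. Since $t_i$ is the $i$th smallest value, $|t_i-t'_i|<\delta$. Corresponding gaps of $t$ and $t'$ thus differ by less than $2\delta$.

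If $i\in I$, then $t'_{i+1}-t'_i<3\delta$, and the $i$th term of $g(\pi r)$ is one. If $t_{i+1}-t_i\ge6\delta$, then $t'_{i+1}-t'_i>4\delta$, and that term is zero. This proves (1).

For (2), note that $h$ and all its derivatives vanish on $(-\infty,-1]$. If $r$ is not $\delta$-sorted, some factor of $a$ is evaluated in this interval. If $g(r)\ge k+1$, the same is true of the factor $h(k-g)$.

For (3), the bound $0\le W\le1$ follows from $Z\ge1$. All derivatives of $h$ are bounded, and $W$ is a fixed function of $r/\delta$. This gives the bound $O(\delta^{-s})$.

For the gradient, it suffices by (2) to consider a point $\pi r\in Y$ with $r\in X$. By (1), we then have $|I|\le k$. At most $(k+1)!$ terms of $Z$ have nonzero gradient. In each of them, including the numerator $a(\pi r)$, at most $\binom{k+1}2$ factors have nonzero gradient. Hence $|\nabla a|$ and $|\nabla Z|$ are at most $C_k/\delta$. Each $t_i$ occurs in at most two terms of $g$, so $|\nabla g|\le2\|h'\|_\infty\sqrt N/\delta$. The quotient rule and $Z\ge1$ complete the proof. ∎

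## References

D. R. Adams and L. I. Hedberg. *Function Spaces and Potential Theory*. Springer, 1996.

A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. In *SODA*, 2010.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.

G. Carleo and M. Troyer. Solving the quantum many-body problem with artificial neural networks. *Science*, 355, 2017.

Z. Chen and J. Lu. Exact and efficient representation of totally anti-symmetric functions. arXiv preprint, 2023.

E. B. Davies and A. M. Hinz. Explicit constants for Rellich inequalities in $L_p(\Omega)$. *Mathematische Zeitschrift*, 227, 1998.

W. Dobrautz, S. D. Smart, and A. Alavi. Efficient formulation of full configuration interaction quantum Monte Carlo in a spin eigenbasis via the graphical unitary group approach. *Journal of Chemical Physics*, 151, 2019.

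L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In *ICML*, 2024.

P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4, 1983.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

J. Hermann, Z. Schätzle, and F. Noé. Deep-neural-network solution of the electronic Schrödinger equation. *Nature Chemistry*, 12, 2020.

K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4, 1991.

J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probability Surveys*, 3, 2006.

M. Hutter. On representing (anti)symmetric functions. arXiv preprint, 2020.

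T. Kato. Fundamental properties of Hamiltonian operators of Schrödinger type. *Transactions of the AMS*, 70, 1951.

R. Li et al. Spin-adapted neural network wavefunctions in real space. arXiv preprint, 2025.

Y. Li, Z. Wu, B. Zhang, W.-H. Fang, and Z. Li. Spin-adapted neural network backflow for symmetry-preserving simulations of strongly correlated electrons. arXiv:2604.06841, 2026.

Z. Li et al. Spin-symmetry-enforced solution of the many-body Schrödinger equation with a deep neural network. *Nature Computational Science*, 4, 2024.

P.-O. Löwdin. Quantum theory of many-particle systems. III. *Physical Review*, 97, 1955.

R. Pauncz. *Spin Eigenfunctions: Construction and Use*. Plenum, 1979.

D. Pfau, J. S. Spencer, A. G. D. G. Matthews, and W. M. C. Foulkes. Ab initio solution of the many-electron Schrödinger equation with deep neural networks. *Physical Review Research*, 2, 2020.

S. N. Pozdnyakov and M. Ceriotti. Smooth, exact rotational symmetrization for deep learning on point clouds. In *NeurIPS*, 2023.

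O. Puny, M. Atzmon, H. Ben-Hamu, I. Misra, A. Grover, E. J. Smith, and Y. Lipman. Frame averaging for invariant and equivariant network design. In *ICLR*, 2022.

J. Richter-Powell, L. Thiede, A. Aspuru-Guzik, and D. Duvenaud. Sorting out quantum Monte Carlo. arXiv preprint, 2023.

T. Sereda, P. Chou, M. Hsieh, and E. Hsieh. A transferable spin-adapted neural wavefunction for transition metals. arXiv:2611.12002, 2026.

S. Shao, Y. Li, Z. Lin, and Q. Cui. High-rank irreducible Cartesian tensor decomposition and bases of equivariant spaces. *Journal of Machine Learning Research*, 26, 2025.

T. Vieijra, C. Casert, J. Nys, W. De Neve, J. Haegeman, J. Ryckebusch, and F. Verstraete. Restricted Boltzmann machines for quantum states with non-Abelian or anyonic symmetries. *Physical Review Letters*, 124, 2020.

T. Vieijra and J. Nys. Many-body quantum states with exact conservation of non-Abelian and lattice symmetries through variational Monte Carlo. *Physical Review B*, 104, 2021.

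H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9, 1996.

N. Zhan et al. Expressivity of determinantal ansatzes for neural network wave functions. arXiv:2506.00155, 2025.

B. Zhang, Z. Wu, Y. Li, W.-H. Fang, and Z. Li. Spin-adapted neural-network backflow wavefunctions for excited states of strongly correlated open-shell systems. arXiv:2611.22735, 2026.
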